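\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,a4wide}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{leftmargin=*,label=(\roman*),align=left}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rtil}{\widetilde{\R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\qf}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rcp}{\rho_{\mathrm{cp}}}
\DeclareMathOperator{\tr}{tr}
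\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The virial equation for hard spheres in a box]{The virial equation for hard spheres in a box and for hard core potentials with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the virial equation for $N$ hard spheres in a box of $\R^{d}$, $d\ge2$, at every positive density below close packing. For initial data distributed according to Liouville measure, the time averages of the stress and of the force on the walls converge in $L^{1}$, as $N\to\infty$, to those of a fluid at rest at the thermodynamic pressure. The rate is polynomial and uniform in the averaging time $\tau\ge1$. Neither ergodicity nor absence of phase transitions is assumed. For canonical initial data, the same holds for smooth regularizations of finite range potentials with a hard core and finitely many jumps, provided that their width tends to zero and their Boltzmann factors have uniformly bounded variation. This covers the corresponding Lagrangians in the setting of generalized smooth functions. For repulsive forces, a deficit of the virial is exponentially unlikely. Two examples with hard spheres show that an excess over a fixed time is not, and that the equation can fail on an invariant set of positive measure.
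\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: pressure from singular forces}

Since D.~Bernoulli, the pressure of a fluid has been explained as the effect of a great number of impacts. The simplest interacting system on which this explanation can be tested consists of $N$ elastic spheres in a box $\Lambda\subseteq\R^{d}$. If mass, diameter and temperature are equal to one, and $\rho=N/|\Lambda|$, then for large $N$ one expects the \emph{virial equation}
\begin{equation}
p(\rho)\simeq\rho+\frac{1}{d\,\tau|\Lambda|}\sum_{\substack{\text{pair collisions}\\ \text{in }[0,\tau]}}|\Delta v|\simeq\text{force per unit area on the walls},\label{eq:intro}
\end{equation}
where $\Delta v$ is the momentum exchanged in a collision. The thermodynamic pressure $p(\rho)$ is defined by a partition function, with no reference to motion. The other two members are measured along a single trajectory. Equations of state have been computed from \eqref{eq:intro} since the beginning of molecular dynamics, see e.g.~\cite{AlWa57,Li22}.

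The forces in this system are distributions. J.E.~Marsden \cite{Mar68} proposed a Hamiltonian mechanics for such forces, based on limits of smooth flows; see \cite{KOSV04} for a critical analysis and \cite{RaRKTu07} for the approximation of billiards by steep potentials. Frederico, Giordano, Bryzgalov and Lazo \cite{FGBL} develop singular Lagrangian mechanics using generalized smooth functions (GSF), partly to avoid the extra parameters that a smoothing introduces. Among the problems left open by Marsden's work, they name the virial equation for hard spheres in a box. They do not fix a formulation, and we take the problem to be the proof of \eqref{eq:intro}.

Some parts of \eqref{eq:intro} are classical. For $\tau\to\infty$, Clausius' identity equates the second member with a weighted mean of the wall pressure. At fixed $N$, its expectation is a derivative of the finite volume free energy, see e.g.~\cite{Li22}. This derivative depends on the shape of the box and need not be monotone in the volume, so convexity does not allow one to pass to the limit. Presutti \cite{Pre75} proved Clausius' identity for grand canonical states, and showed for spherical containers that the expected wall pressure converges in an averaged sense, so that its limit, if it exists, is the thermodynamic pressure. Cluster expansions are available at low density \cite{Rue69}. When the force is a function, the identification of the virial of a Gibbs state with the pressure belongs to the theory of hydrodynamic limits, see \cite{Var91,OVY93,Uch00}. For hard spheres in the whole space, Serre \cite{Ser21} bounds the sum in \eqref{eq:intro} from above.

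To go from expectations to single trajectories, one traditionally invokes ergodicity. In a rectangular box this is known for two balls \cite{Sim99}. For large $N$ we know of no proof even at low density, and at higher densities it can be false. Khinchin \cite{Khi49} observed that a law of large numbers can replace ergodicity. His argument applies to functions on phase space, whereas the collision term in \eqref{eq:intro} is carried by the boundary of phase space. Moreover, at a general density nothing is known about decay of correlations, and several phases may coexist.

The main aim of this paper is to prove \eqref{eq:intro} for $d\ge2$ and at every positive density below close packing. To the best of our knowledge, this was not previously known. For initial data distributed according to Liouville measure, in a box of linear size $L$, we show that the time averaged stress tensor, tested against a $\mathcal{C}^{1}$ field, differs from $p(\rho)\,\Id$ by $O(L^{-1/6})$ in $L^{1}$, uniformly in $\tau\ge1$ (Thm.~\ref{thm:virial}). The force on the walls converges to the uniform normal pressure $p(\rho)$, which is Pascal's law (Thm.~\ref{thm:wall}).

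For canonical initial data, both theorems also apply to smooth regularizations of any finite range, piecewise smooth potential with a hard core, such as the square well. The core is modeled by a barrier, and the Boltzmann factor must have bounded variation. If $w$ is the width of the regularization, the error in the stress is $O(L^{-1/6}+w^{1/3})$. No relation between $w$ and $N$ is required. A generalized Lagrangian of this type, with infinitesimal $w$ and infinite $N$, therefore has a mechanical equation of state which, up to an infinitesimal, does not depend on how its singularities are represented (Thm.~\ref{thm:GSF}).

The proof has two main steps. In the first, we replace the singular force by a smooth function on thin shells around the singular distances, and show that tilting the Gibbs measure by the resulting virial has almost the same effect as deforming the metric of the box. This yields exponential concentration even when phases coexist. In the second, we construct a function on phase space whose time derivative converts the impulses of isolated collisions into this smooth virial. The remaining collisions are negligible in $L^{1}$. We use several classical ideas along the way: the rescaling of the partition function \cite{Gre47}, the decomposition of a slowly varying system into cubes \cite{Rue69,MaPr72}, an inequality of Ginibre \cite{Gin67}, and Khinchin's argument.

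The paper is organized as follows. Sec.~\ref{sec:basic} introduces the models. The two steps are carried out in Sec.~\ref{sec:static} and Sec.~\ref{sec:dynamic}. In Sec.~\ref{sec:examples} we specialize to hard spheres and to generalized Lagrangians, and we study the exceptional initial data. From the literature, the proofs use only the basic properties of billiard flows stated in Sec.~\ref{sec:basic} and the classical ergodic theorems.

\section{Basic notions}\label{sec:basic}

\subsubsection*{Generalized smooth functions}

We recall what is needed in Sec.~\ref{subsec:GSF}; see \cite{FGBL,GiKuVe15} for the theory. A net $(x_{\eps})_{\eps\in(0,1]}$ of real numbers is \emph{moderate} if it is $O(\eps^{-k})$ for some $k$, and \emph{negligible} if it is $O(\eps^{k})$ for all $k$. The quotient ring is $\Rtil$, with elements $x=[x_{\eps}]$. We write $x\approx y$ if $x_{\eps}-y_{\eps}\to0$, and call $x$ \emph{infinite} if $|x_{\eps}|\to\infty$. A GSF on $X\subseteq\Rtil^{n}$ is a map $[x_{\eps}]\mapsto[f_{\eps}(x_{\eps})]$, where $f_{\eps}$ is smooth on an open set $O_{\eps}$. For every $[x_{\eps}]\in X$, one requires that $\dist(x_{\eps},O_{\eps}^{\mathrm{c}})$ eventually exceeds a power of $\eps$, and that all the nets $(\partial^{\beta}f_{\eps}(x_{\eps}))$ are moderate. Results on generalized Lagrangians thus follow from sufficiently uniform estimates for smooth ones.

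\subsubsection*{Singular potentials and their models}

Throughout, $d\ge2$. A \emph{box} is a bounded open Lipschitz set $\Omega\subseteq\R^{d}$ with piecewise smooth boundary and outer normal $\mathbf{n}$. The centres of the particles move in $\Lambda:=L\Omega$, and $\Lambda^{(r)}:=\{x\in\Lambda\mid\dist(x,\partial\Lambda)\ge r\}$. Mass and temperature are equal to one. Other temperatures are reduced to this one by rescaling the potential and the time.

\begin{defn}
A \emph{singular potential} is a function $U_{0}$ on $[0,\infty)$, together with a finite set $\cR\subseteq[1,R]$ containing $1$ and $R$, such that $U_{0}=+\infty$ on $[0,1)$, $U_{0}=0$ on $(R,\infty)$, and between consecutive points of $\cR$ the function $U_{0}$ is the restriction of a smooth function on $\R$. We set $B_{0}:=e^{-U_{0}}$ and $\cR_{w}:=\{r\mid\dist(r,\cR)\le w\}$. The case $R=1$ is that of \emph{hard spheres}.
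\end{defn}

We denote positions and velocities by $q=(q_{1},\dots,q_{N})$ and $v=(v_{1},\dots,v_{N})$, and set $r_{ij}:=|q_{i}-q_{j}|$, $e_{ij}:=(q_{i}-q_{j})/r_{ij}$.

\begin{defn}\label{def:model}
Let $M\ge1$.
\begin{enumerate}
\item A \emph{smooth model} of $U_{0}$, of width $w\in(0,1/4)$, is given by a Lagrangian
\begin{equation}
\mathcal{L}(q,v)=\frac{1}{2}\sum_{i}|v_{i}|^{2}-\sum_{i<j}U(r_{ij})-\sum_{i}W(q_{i})\label{eq:Lagr}
\end{equation}
of the following type. The function $W\ge0$ is smooth on $\Lambda$, vanishes on $\Lambda^{(1)}$ and tends to $+\infty$ at $\partial\Lambda$. The function $U$ is smooth on $(r_{0},\infty)$, where $|r_{0}-1|\le w$, and tends to $+\infty$ at $r_{0}$. The Boltzmann factor $B:=e^{-U}$, extended by $0$ on $[0,r_{0}]$, equals $B_{0}$ outside $\cR_{w}$ and has total variation at most $M$. We set $u:=e^{-W}\one_{\Lambda}$.
\item The \emph{hard model} is the system of hard spheres with elastic collisions and specular reflection at $\partial\Lambda$. Here $R=1$, $w:=0$, $B:=B_{0}$ and $u:=\one_{\Lambda}$.
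\end{enumerate}
\end{defn}

In both cases $0\le B\le M$, and the equations of motion read
\begin{equation}
\dd q_{i}=v_{i}\,\dd t,\qquad\dd v_{i}=\sum_{j\ne i}e_{ij}\,\dd J_{ij}-\dd K_{i}.\label{eq:motion}
\end{equation}
In a smooth model, $\dd J_{ij}=-U'(r_{ij})\,\dd t$ and $\dd K_{i}=\nabla W(q_{i})\,\dd t$. The flow $\Phi_{t}$ is complete because the sublevel sets of the energy are compact. In the hard model, $\dd J_{ij}$ has an atom of mass $|\dot{r}_{ij}|$ at each collision of $i$ with $j$, and $\dd K_{i}$ has an atom $2|v_{i}\cdot\mathbf{n}|\mathbf{n}$ at each reflection of $i$.

We use the following classical facts about the hard model, see \cite{Ale75}, \cite[Ch.~4]{CIP94}, \cite[Ch.~6]{CFS82}. On each energy surface, the flow $\Phi_{t}$ is defined for almost all initial data and preserves Liouville measure. Collisions do not accumulate, and each involves only one pair, or one particle and the wall. The mean number of collisions per unit time in a set of incoming boundary states is the flux of the invariant measure through that set.

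Set
\[
Z_{n}:=\frac{1}{n!}\int\prod_{i\le n}u(q_{i})\prod_{i<j\le n}B(r_{ij})\,\dd q_{1}\cdots\dd q_{n}.
\]
The initial data have the following law $\PP$, with expectation $\E$. The positions have density $(N!Z_{N})^{-1}\prod u(q_{i})\prod B(r_{ij})$, and $v$ is an independent standard Gaussian vector. This is the \emph{canonical} law. In the hard model we also allow $v$ to be uniform on the sphere $|v|^{2}=dN$, which gives the \emph{Liouville} law. All these laws are invariant under $\Phi_{t}$, and $v$ is symmetric with covariance $\Id$. For every Borel function $h\ge0$,
\begin{equation}
\E\int_{0}^{\tau}h(q(t))\,|\dd J_{12}|=\frac{\tau}{N!Z_{N}}\int h(q)\,|B'|(r_{12})\prod_{\substack{i<j\\ (i,j)\ne(1,2)}}B(r_{ij})\prod_{i}u(q_{i})\,\dd q.\label{eq:flux}
\end{equation}
In a smooth model this follows from $|U'|B=|B'|$. In the hard model $B'$ is the Dirac mass at $1$, and \eqref{eq:flux} is the flux formula, since $\E[\dot{r}_{12}^{2}\one_{\dot{r}_{12}<0}\mid q]=1$.

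\subsubsection*{Stress and force on the walls}

We write $\|\cdot\|_{k}$ for the norm of $\mathcal{C}^{k}(\R^{d})$, using the operator norm on matrices. Given a field $A$ of symmetric matrices on $\R^{d}$, set
\[
a(x,y):=\frac{1}{|x-y|}\,(x-y)\cdot A\Bigl(\frac{x+y}{2L}\Bigr)(x-y),\qquad a_{ij}:=a(q_{i},q_{j}),\qquad A_{i}:=A(q_{i}/L).
\]

\begin{defn}
Let $\tau>0$ and let $\zeta$ be a vector field on $\R^{d}$. The time averaged \emph{stress} (cf.~\cite{IrKi50}) and \emph{force on the walls} are
\begin{align*}
\St_{\tau}(A)&:=\frac{1}{\tau L^{d}}\int_{0}^{\tau}\Bigl(\sum_{i}v_{i}\cdot A_{i}v_{i}\,\dd t+\sum_{i<j}a_{ij}\,\dd J_{ij}\Bigr),\\
\Fo_{\tau}(\zeta)&:=\frac{1}{\tau L^{d-1}}\int_{0}^{\tau}\sum_{i}\zeta(q_{i}/L)\cdot\dd K_{i}.
\end{align*}
\end{defn}

Let $\rcp$ be the close packing density, i.e.~the limit, for large cubes, of the maximal number per unit volume of points at mutual distances at least $1$. We fix $0<\rho_{-}<\rho_{+}<\rcp$. In Sec.~\ref{sec:static} and Sec.~\ref{sec:dynamic} we consider an arbitrary smooth or hard model such that
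\begin{equation}
\rho:=\frac{N}{|\Lambda|}\in[\rho_{-},\rho_{+}],\qquad\kappa:=L^{-1/2}+w\le\kappa_{0}.\label{eq:standing}
\end{equation}
The positive constants $\kappa_{0}$, $\delta_{0}$, $c$, $C$, and those implicit in $O(\cdot)$, depend only on $d$, $\Omega$, $U_{0}$, $M$ and $\rho_{\pm}$. We decrease $\kappa_{0}$ and $\delta_{0}$ finitely many times. Chemical potentials always range in a bounded interval determined by the same data. We will often use that the $r$-neighborhood of $\partial\Lambda$ has volume at most $CrL^{d-1}$ for $r\le L$, and that, because of the hard core, at most $C$ particles lie within distance $2R$ of any point.

\section{The virial equation in equilibrium}\label{sec:static}

\subsection{Partition functions and thermodynamic pressure}

We call a pair $(z,b)$ of bounded, nonnegative, measurable functions \emph{admissible} if $z$ has bounded support in $\R^{d}$, and $b$ is symmetric on $\R^{d}\times\R^{d}$, with $b(x,y)=0$ for $|x-y|<1/2$ and $b(x,y)=1$ for $|x-y|>2R$. All the pairs used below are bounded by a constant $C$. The partition function is the finite sum
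\[
\Xi(z,b):=\sum_{n\ge0}\frac{1}{n!}\int\prod_{i}z(x_{i})\prod_{i<j}b(x_{i},x_{j})\,\dd x_{1}\cdots\dd x_{n}\ge1.
\]
It factorizes if the support of $z$ splits into parts at mutual distances greater than $2R$. Its terms define a probability measure on finite sets $\omega\subseteq\R^{d}$, with expectation $\E_{z,b}$. The weight $f_{x}(\omega):=\prod_{\xi\in\omega}b(x,\xi)$ is almost surely at most $C$. Directly from the definition, for $h\ge0$,
\begin{equation}
\E_{z,b}\sum_{\substack{x_{1},\dots,x_{k}\in\omega\\ \text{distinct}}}h(x;\omega)=\int\prod_{i}z(x_{i})\prod_{i<j}b(x_{i},x_{j})\,\E_{z,b}\bigl[f_{x_{1}}\cdots f_{x_{k}}\,h(x;\omega\cup\{x_{1},\dots,x_{k}\})\bigr]\,\dd x.\label{eq:GNZ}
\end{equation}
Similarly, if $(z,b)$ depends on a parameter $t$, with bounded derivatives and with the support of $z$ in a fixed bounded set, then
\begin{equation}
\frac{\dd}{\dd t}\log\Xi=\int\partial_{t}z(x)\,\E_{z,b}[f_{x}]\,\dd x+\frac{1}{2}\iint\partial_{t}b(x,y)\,z(x)z(y)\,\E_{z,b}[f_{x}f_{y}]\,\dd x\,\dd y.\label{eq:deriv}
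\end{equation}

\begin{lem}\label{lem:compare}
If $(z,b)$, $(z',b')$ are admissible and $z$, $z'$ vanish outside a set $E$, then
\[
|\log\Xi(z,b)-\log\Xi(z',b')|\le C\int|z-z'|+C\iint_{E\times E}|b-b'|.
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:deriv} along the segment joining the two pairs.
\end{proof}

For a bounded set $E$, let $F_{\mu}(E):=\log\Xi(e^{\mu}\one_{E},B_{0}(|x-y|))$.

\begin{lem}\label{lem:pressure}
The limit $P(\mu):=\lim_{n\to\infty}n^{-d}F_{\mu}([0,n]^{d})$ exists, and $P$ is convex and nonnegative. Moreover:
\begin{enumerate}
\item \label{enu:par}If $Q$ is a cube of side $\ell\ge1$ and $T$ is a linear map with $|T-\Id|\le1/4$, then $F_{\mu}(TQ)=P(\mu)|TQ|+O(\ell^{d-1})$.
\item \label{enu:coer}If $0<\rho'<\rcp$, then $P(\mu)-\rho'\mu$ is bounded below on $\R$.
\end{enumerate}
\end{lem}

\begin{proof}
Tile $\R^{d}$ by translates of $TQ$ and keep the tiles contained in $[0,n]^{d}$. If we remove from each tile the points within distance $R+1$ of its boundary, the partition function factorizes. By Lem.~\ref{lem:compare} and translation invariance,
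\[
\Bigl|\frac{F_{\mu}([0,n]^{d})}{n^{d}}-\frac{F_{\mu}(TQ)}{|TQ|}\Bigr|\le\frac{C}{\ell}+\frac{C\ell}{n}.
\]
Letting $n\to\infty$ and then $\ell\to\infty$ shows that the limit exists. The same inequality then gives \ref{enu:par}. Convexity and nonnegativity pass to the limit.

For \ref{enu:coer}, there is $h>0$ such that every large cube $Q$ contains $k=\lceil\rho'|Q|\rceil$ balls of radius $h$ at mutual distances greater than $1$. Placing one particle in each ball gives $F_{\mu}(Q)\ge k(\mu-C')$, with $C'$ independent of $\mu$ and $Q$.
\end{proof}

\begin{defn}
For $0<\rho<\rcp$, let $\varphi(\rho):=\min_{\mu}(P(\mu)-\mu\rho)$, and let $\mu(\rho)$ be a minimizer. The \emph{thermodynamic pressure} is $p(\rho):=P(\mu(\rho))$.
\end{defn}

By Lem.~\ref{lem:pressure}, minimizers exist and stay bounded as $\rho$ ranges in a compact subset of $(0,\rcp)$. Hence $\varphi$ is locally Lipschitz and $p$ is locally bounded. The minimizer is known to be unique, see \cite{Gin67,DoMi67,Rue69}, but our proofs apply to any minimizer. Note that $p$ depends only on $U_{0}$ and $d$.

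We now deform the metric. Fix $A$ with $\|A\|_{1}\le1$, and for $|t|\le1/4$ set
\[
r_{t}(x,y):=|x-y|+t\,a(x,y).
\]
Then $\frac{3}{4}|x-y|\le r_{t}\le\frac{5}{4}|x-y|$. Since $L\ge R$ for small $\kappa_{0}$, along each ray $y=x+re$, $|e|=1$, we have
\begin{equation}
|\partial_{r}r_{t}-1|\le2|t|\le1/2\qquad\forall r\in(0,2R].\label{eq:ray}
\end{equation}
Therefore, for every $g\ge0$ vanishing beyond $R+1/2$,
\begin{equation}
\sup_{x}\int g(r_{t}(x,y))\,\dd y\le C\int_{0}^{\infty}g(r)\,\dd r.\label{eq:polar}
\end{equation}
Let $\ell:=L^{1/2}$, and let $E_{L}$ be the union of the coordinate cubes of side $\ell$ which have their centre in $(\ell+2R+1)\Z^{d}$ and lie in $\Lambda^{(1)}$. Then $|\Lambda\setminus E_{L}|\le CL^{d-1/2}$.

\begin{lem}\label{lem:deformed}
Let $|\lambda|\le1/4$ and $z(x):=u(x)e^{\mu+\lambda\tr A(x/L)}$. Then
\[
\log\Xi(z,B(r_{\lambda}))=P(\mu)L^{d}\int_{\Omega}(1+\lambda\tr A)+O\bigl((\kappa+\lambda^{2})L^{d}\bigr).
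\]
The same holds if $u$ is replaced by $\one_{E_{L}}$.
\end{lem}

\begin{proof}
By Lem.~\ref{lem:compare}, it suffices to prove the second claim. In this case $\Xi$ is a product over the cubes $Q$ of $E_{L}$. Let $x_{Q}$ be the centre of $Q$, $T:=\Id+\lambda A(x_{Q}/L)$ and $\eta:=\lambda^{2}+L^{-1/2}$. For $x$, $y\in Q$ with $|x-y|\le2R$,
\[
z(x)=e^{\mu}\det T+O(\eta),\qquad r_{\lambda}(x,y)=|T(x-y)|+O(\eta).
\]
By \eqref{eq:polar}, $\int|B-B_{0}|(r_{\lambda})\,\dd y\le Cw$. The difference $|B_{0}(r_{\lambda})-B_{0}(|T(x-y)|)|$ is at most the variation of $B_{0}$ on an interval of length $C\eta$ centred at $|T(x-y)|$, so its integral in $y$ is $O(\eta)$. By Lem.~\ref{lem:compare}, the logarithm of the factor belonging to $Q$ is therefore, up to $O((\kappa+\lambda^{2})|Q|)$,
\[
\log\Xi\bigl(e^{\mu}\det T\,\one_{Q},B_{0}(|T(x-y)|)\bigr)=F_{\mu}(TQ)=P(\mu)|Q|\det T+O(\ell^{d-1}).
\]
Here we changed variables and used Lem.~\ref{lem:pressure}.\ref{enu:par}. Since $\det T=1+\lambda\tr A(x/L)+O(\eta)$ on $Q$, summing over $Q$ gives the claim.
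\end{proof}

\subsection{Fixing the number of particles}

\begin{lem}\label{lem:canonical}
If $n/|\Lambda|\in[\rho_{-}/2,\rho_{+}]$, then $\log Z_{n}=|\Lambda|\varphi(n/|\Lambda|)+O(\kappa L^{d})$.
\end{lem}

\begin{proof}
The upper bound follows from $e^{\mu n}Z_{n}\le\Xi(e^{\mu}u,B)$ and Lem.~\ref{lem:deformed} with $\lambda=0$.

For the lower bound, consider $\Xi_{\nu}:=\Xi(e^{\nu}\one_{E_{L}},B)$, so that $\log\Xi_{\nu}=P(\nu)|\Lambda|+O(\kappa L^{d})$. The number of particles of this system is a sum of at most $CL^{d}\ell^{-d}$ independent variables bounded by $C\ell^{d}$. Its variance is at most $CL^{3d/2}$. Since $d\ge2$, this is at most $D^{2}/2$ for a suitable $D=C\kappa L^{d}\ge1$.

Its mean is $\partial_{\nu}\log\Xi_{\nu}$. By Lem.~\ref{lem:pressure}, we can fix $\nu_{-}<0<\nu_{+}$ such that
\[
\frac{P(0)-P(\nu_{-})}{|\nu_{-}|}<\frac{\rho_{-}}{2},\qquad\frac{P(\nu_{+})-P(0)}{\nu_{+}}>\rho_{+}.
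\]
By convexity, for small $\kappa$ the mean is less than $n$ at $\nu_{-}$ and greater than $n+D$ at $\nu_{+}$. Hence it equals $n+D$ at some $\nu\in[\nu_{-},\nu_{+}]$. Chebyshev's inequality and $\one_{E_{L}}\le u$ give
\[
\tfrac{1}{2}\,\Xi_{\nu}\le\sum_{n\le k\le n+2D}e^{\nu k}Z_{k}\le e^{CD}e^{\nu n}Z_{n},
\]
because $Z_{k+1}\le C|\Lambda|Z_{k}/(k+1)\le CZ_{k}$ for $k\ge n$. Finally, $P(\nu)|\Lambda|-\nu n\ge|\Lambda|\varphi(n/|\Lambda|)$.
\end{proof}

From now on $\mu:=\mu(\rho)$ and $\E_{\mu}:=\E_{e^{\mu}u,B}$. The law of $\{q_{1},\dots,q_{N}\}$ under $\PP$ is obtained from this measure by conditioning on $\#\omega=N$. By Lem.~\ref{lem:deformed} and Lem.~\ref{lem:canonical}, this event has probability at least $e^{-C\kappa L^{d}}$. Thus, for symmetric functions $h\ge0$ of the positions,
\begin{equation}
\E h\le e^{C\kappa L^{d}}\,\E_{\mu}h.\label{eq:transfer}
\end{equation}
This bound transfers exponential moments. For first moments we need the next lemma.

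\begin{lem}\label{lem:impulse}
Let $h\ge0$ be a Borel function on $\Lambda$, and $g\ge0$ a Borel function on $[0,\infty)$ vanishing beyond $2R$. Then, for all $\tau>0$,
\begin{gather*}
\E\sum_{i}h(q_{i})\le C\int_{\Lambda}h,\qquad\E\int_{0}^{\tau}\sum_{i\ne j}h(q_{i})\,|\dd J_{ij}|\le C\tau\int_{\Lambda}h,\\
\E\int_{0}^{\tau}\sum_{i,j,k\ \mathrm{distinct}}g(r_{ik})\,|\dd J_{ij}|\le C\tau L^{d}\int_{0}^{\infty}g.
\end{gather*}
\end{lem}

\begin{proof}
We first show that
\begin{equation}
Z_{N-k}\le CZ_{N}\qquad(k=1,2,3).\label{eq:ratio}
\end{equation}
Let $y_{n}:=(n+1)Z_{n+1}/Z_{n}$, and let $\E_{n}$ be the expectation for the positions of $n$ particles. With $f(x):=u(x)\prod_{i\le n}B(|x-q_{i}|)\le C$, we have $y_{n}=\E_{n}\int f$. Since $B\ge1-\one_{[0,2R]}$,
\[
y_{n}y_{n+1}=\E_{n}\iint f(x)f(y)B(|x-y|)\,\dd x\,\dd y\ge\E_{n}\Bigl[\Bigl(\int f\Bigr)^{2}-C_{1}\int f\Bigr]\ge y_{n}^{2}-C_{1}y_{n}.
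\]
This is Ginibre's inequality $y_{n+1}\ge y_{n}-C_{1}$, see \cite{Gin67}.

Let $m:=\lfloor\eta L^{d}\rfloor$, with $\eta>0$ small. By Lem.~\ref{lem:canonical} and the Lipschitz continuity of $\varphi$, we have $Z_{N-3}/Z_{N-3-m}\ge e^{-C_{2}m}$, with $C_{2}$ independent of $\eta$, as soon as $\kappa$ is small in terms of $\eta$. Hence $y_{n}\ge c_{1}L^{d}$ for some $n\in[N-3-m,N-4]$, with $c_{1}$ independent of $\eta$. Fix $\eta\le c_{1}/(4C_{1})$. Ginibre's inequality then gives $y_{N-k}\ge c_{1}L^{d}/2$ for $k=1,2,3$, and \eqref{eq:ratio} follows.

Now write each of the three expectations as an integral over positions, using \eqref{eq:flux} for the last two. There are $k=1$, $2$ or $3$ distinguished particles. The product of the factors $B$ that link them to the others is at most $C$. Integrating over the others and summing over the labels therefore produces a factor at most $CZ_{N-k}/Z_{N}\le C$. The remaining integrals are estimated using $u\le\one_{\Lambda}$, $B\le M$ and $\int|B'|(|y|)\,\dd y\le C$.
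\end{proof}

\subsection{Concentration of a smooth virial}\label{subsec:smooth}

Let $\kappa^{1/3}\le\delta\le\delta_{0}\le1/4$, so that $w<\delta$. Choose a smooth function $\gamma$ with $0\le\gamma\le1$, equal to $1$ on $\cR_{\delta}$, supported in $\cR_{2\delta}$, and such that $|\gamma'|\le C/\delta$, $|\gamma''|\le C/\delta^{2}$. Set
\[
\sigma:=-(1-\gamma)U_{0}'-\gamma'\ \text{ on }(1,\infty),\qquad\sigma:=0\ \text{ on }[0,1].
\]
This smooth function will replace the force. It vanishes on $\cR_{\delta}$ and beyond $R+2\delta$, and
\begin{equation}
|\sigma|\le C/\delta,\qquad\int|\sigma|\le C,\qquad\int|\sigma'|\le C/\delta.\label{eq:sigma}
\end{equation}
Since $B=B_{0}$ wherever $\gamma\ne1$, we have, in the sense of distributions,
\begin{equation}
B'-\sigma B=(\gamma B)',\qquad\int\gamma B\le C\delta.\label{eq:key}
\end{equation}
The \emph{smooth virial} is
\[
\Psi(q):=\sum_{i}\tr A_{i}+\sum_{i<j}a_{ij}\,\sigma(r_{ij}),
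\]
and we compare it with the number $\Psi_{0}:=p(\rho)L^{d}\int_{\Omega}\tr A$.

\begin{lem}\label{lem:tilt}
If $|\lambda|\le\delta$, then
\[
\log\E_{\mu}e^{\lambda\Psi}=\lambda\Psi_{0}+O\bigl((|\lambda|\delta+\lambda^{2}/\delta+\kappa)L^{d}\bigr).
\]
\end{lem}

\begin{proof}
Let $z$ be as in Lem.~\ref{lem:deformed}. For $t$ between $0$ and $\lambda$, set
\[
b_{t}:=B(r_{t})\exp\bigl((\lambda-t)\,a\,\sigma(r_{t})\bigr).
\]
The pairs $(z,b_{t})$ are admissible, and they are bounded by $C$ because $|\lambda\sigma|\le C$. At one end, $\Xi(z,b_{0})=\Xi(e^{\mu}u,B)\,\E_{\mu}e^{\lambda\Psi}$. At the other, $b_{\lambda}=B(r_{\lambda})$. By Lem.~\ref{lem:deformed}, it is hence sufficient to prove
\begin{equation}
|\log\Xi(z,b_{\lambda})-\log\Xi(z,b_{0})|\le C|\lambda|\bigl(\delta+|\lambda|/\delta+1/L\bigr)L^{d}.\label{eq:transport}
\end{equation}

In proving \eqref{eq:transport} we can assume that $B$ is smooth. Indeed, take a smooth cutoff of variation at most $C$, equal to $1$ near $\cR_{w}$ and supported in the interior of $\cR_{\delta}$, and mollify the corresponding part of $B$ with a nonnegative kernel. The resulting functions are smooth, have variation at most $C$ and equal $B_{0}$ outside $\cR_{\delta}$, so they satisfy \eqref{eq:key}. They converge to $B$ boundedly and almost everywhere, so both partition functions converge.

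By \eqref{eq:deriv},
\begin{equation}
\frac{\dd}{\dd t}\log\Xi(z,b_{t})=\frac{1}{2}\iint\partial_{t}b_{t}(x,y)\,k_{t}(x,y)\,\dd x\,\dd y,\qquad k_{t}(x,y):=z(x)z(y)\,\E_{z,b_{t}}[f_{x}f_{y}],\label{eq:dlog}
\end{equation}
and $0\le k_{t}\le C$. By \eqref{eq:key},
\begin{equation}
\partial_{t}b_{t}=a\,\bigl[(\gamma B)'(r_{t})+(\lambda-t)\,a\,(\sigma'B)(r_{t})\bigr]\exp\bigl((\lambda-t)\,a\,\sigma(r_{t})\bigr).\label{eq:dtb}
\end{equation}
In particular $\int|\partial_{t}b_{t}|\,\dd y\le C$ by \eqref{eq:polar}, so the points $x\notin\Lambda^{(2R+1)}$ contribute $O(L^{d-1})$ to \eqref{eq:dlog}.

Fix $x\in\Lambda^{(2R+1)}$. We claim that $k_{t}(x,\cdot)$ is Lipschitz, with constant $C$, on the ball $|y-x|\le2R$. This holds for $z$, since $u=1$ on that ball. Moreover,
\[
|\nabla_{y}b_{t}(y,\xi)|\le C\bigl(|B'|+|\lambda\sigma'|+|\lambda\sigma|\bigr)(r_{t}(y,\xi)),
\]
so $\int|\nabla_{y}b_{t}(y,\xi)|\,\dd\xi\le C$ by \eqref{eq:polar} and \eqref{eq:sigma}. Expanding $f_{y}-f_{y'}$ as a telescopic sum and using \eqref{eq:GNZ} with one point, we get
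\[
\E_{z,b_{t}}|f_{y}-f_{y'}|\le C\,\E_{z,b_{t}}\sum_{\xi\in\omega}|b_{t}(y,\xi)-b_{t}(y',\xi)|\le C\int|b_{t}(y,\xi)-b_{t}(y',\xi)|\,\dd\xi\le C|y-y'|.
\]
Since $f_{x}\le C$, the claim follows.

We now integrate $k_{t}\,\partial_{t}b_{t}$ in $y=x+re$, for a fixed direction $e$. The term of \eqref{eq:dtb} containing $\sigma'$ gives $O(|\lambda|/\delta)$. In the other term, we replace the exponential by $\partial_{r}r_{t}$. Both are $1+O(|\lambda|/\delta)$, by \eqref{eq:sigma} and \eqref{eq:ray}, and $\int|(\gamma B)'|\le C$, so this also costs $O(|\lambda|/\delta)$. What is left is
\[
\int_{1/2}^{2R}\partial_{r}\bigl[(\gamma B)(r_{t})\bigr]\,a\,k_{t}\,r^{d-1}\,\dd r=-\int_{1/2}^{2R}(\gamma B)(r_{t})\,\partial_{r}\bigl[a\,k_{t}\,r^{d-1}\bigr]\,\dd r=O(\delta),
\]
by the claim and \eqref{eq:key}. Integrating in $e$, $x$ and $t$ yields \eqref{eq:transport}.
\end{proof}

Taking $\lambda=\pm3\delta^{2}$, and using \eqref{eq:transfer} and $1\le\kappa L^{d}\le\delta^{3}L^{d}$, we obtain

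\begin{cor}\label{cor:static}
If $\kappa^{1/3}\le\delta\le\delta_{0}$ and $\|A\|_{1}\le1$, then $\E\exp(3\delta^{2}|\Psi-\Psi_{0}|)\le\exp(C\delta^{3}L^{d})$.
\end{cor}

\begin{rem}
The pressure $P$ is never differentiated in this argument. At fixed $\mu$, the response of $\log\Xi$ to a deformation is $P(\mu)$ times the change of volume, and this is the same in all coexisting phases. For this reason the virial concentrates even where the local density may fail to do so.
\end{rem}

\section{The virial equation along trajectories}\label{sec:dynamic}

\subsection{Isolated collisions}

We keep the notations of Sec.~\ref{subsec:smooth}, and write $\gamma_{ij}:=\gamma(r_{ij})$, $\gamma'_{ij}:=\gamma'(r_{ij})$. Let $\chi$ be a $1$-Lipschitz function with $0\le\chi\le1$, equal to $1$ on $\Lambda^{(3)}$ and to $0$ outside $\Lambda^{(2)}$. The weight
\[
\theta_{ij}:=\chi(q_{i})\chi(q_{j})\prod_{k\ne i,j}(1-\gamma_{ik})(1-\gamma_{jk})\in[0,1]
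\]
vanishes whenever $i$ or $j$ feels the wall, or a singular force from a third particle.

A pair is \emph{close} if $r_{ij}\in\cR_{2\delta}$. A \emph{chain} is a set of three particles containing at least two close pairs. Let $n_{2}$ and $n_{3}$ be the numbers of close pairs and of chains, and set
\[
m_{i}:=\one_{\{i\text{ is in a close pair}\}}+\delta^{-1}\one_{\{i\text{ is in a chain, or }q_{i}\notin\Lambda^{(R+4)}\}},\qquad V:=\sum_{i}m_{i}(1+|v_{i}|^{2}).
\]
Recalling that $\dot{r}_{ij}=(v_{i}-v_{j})\cdot e_{ij}$, we also define
\[
G:=\frac{1}{2}\sum_{i<j}a_{ij}\theta_{ij}\gamma_{ij}\,\dot{r}_{ij},\qquad\qf(v):=\sum_{i}v_{i}\cdot A_{i}v_{i}-\frac{1}{2}\sum_{i<j}a_{ij}\gamma'_{ij}\,\dot{r}_{ij}^{2}.
\]
For fixed positions, $\qf$ is a quadratic form with trace $\tr\qf=\sum_{i}\tr A_{i}-\sum_{i<j}a_{ij}\gamma'_{ij}$.

\begin{lem}\label{lem:path}
Along the trajectories of the flow,
\begin{equation}
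\sum_{i}v_{i}\cdot A_{i}v_{i}\,\dd t+\sum_{i<j}a_{ij}\,\dd J_{ij}=\bigl(\Psi+\qf(v)-\tr\qf+\mathcal{E}\bigr)\,\dd t+\dd G+\sum_{i<j}a_{ij}(1-\theta_{ij})\gamma_{ij}\,\dd J_{ij},\label{eq:path}
\end{equation}
where $|\mathcal{E}|+|G|\le C_{0}V$ for a constant $C_{0}$.
\end{lem}

\begin{proof}
Only close pairs contribute to $G$, and each particle belongs to boundedly many close pairs and chains. This gives the bound on $G$. By \eqref{eq:motion},
\[
\dd\dot{r}_{ij}=2\,\dd J_{ij}+\frac{|v_{i}-v_{j}|^{2}-\dot{r}_{ij}^{2}}{r_{ij}}\,\dd t+e_{ij}\cdot\sum_{k\ne i,j}(e_{ik}\,\dd J_{ik}-e_{jk}\,\dd J_{jk})-e_{ij}\cdot(\dd K_{i}-\dd K_{j}).
\]
Where $\theta_{ij}\ne0$, the last term vanishes, and $\dd J_{ik}=-U_{0}'(r_{ik})\,\dd t$, $\dd J_{jk}=-U_{0}'(r_{jk})\,\dd t$ have bounded densities. The factor $a_{ij}\theta_{ij}$ is locally Lipschitz in time, and for a close pair
\[
\Bigl|\frac{\dd}{\dd t}(a_{ij}\theta_{ij})\Bigr|\le C(|v_{i}|+|v_{j}|)+C\sum_{k\ne i,j}\bigl(|\gamma'_{ik}||v_{i}-v_{k}|+|\gamma'_{jk}||v_{j}-v_{k}|\bigr).
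\]
An index $k$ contributes here only if $\{i,j,k\}$ is a chain. Therefore
\[
\dd G=\sum_{i<j}a_{ij}\theta_{ij}\gamma_{ij}\,\dd J_{ij}+\frac{1}{2}\sum_{i<j}a_{ij}\theta_{ij}\gamma'_{ij}\,\dot{r}_{ij}^{2}\,\dd t+O(V)\,\dd t.
\]
In the second sum we can replace $\theta_{ij}$ by $1$, with a further error $O(V)$. Indeed, if $\{i,j\}$ is close and $\theta_{ij}\ne1$, then either this pair lies in a chain or both particles are outside $\Lambda^{(R+4)}$.

Finally, $(1-\gamma_{ij})\,\dd J_{ij}=-(1-\gamma_{ij})U_{0}'(r_{ij})\,\dd t$ and
\[
\Psi=\tr\qf-\sum_{i<j}a_{ij}(1-\gamma_{ij})U_{0}'(r_{ij}).
\]
Splitting $\dd J_{ij}$ according to $1=\theta_{ij}\gamma_{ij}+(1-\theta_{ij})\gamma_{ij}+(1-\gamma_{ij})$ gives \eqref{eq:path}.
\end{proof}

\begin{lem}\label{lem:moments}
The function $\Upsilon:=|\Psi-\Psi_{0}|+|\qf(v)-\tr\qf|+C_{0}V$ satisfies $\E e^{\delta^{2}\Upsilon}\le e^{C\delta^{3}L^{d}}$.
\end{lem}

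\begin{proof}
By convexity, it suffices to bound the exponential moment of $3\delta^{2}$ times each of the three summands. For the first one, this is Cor.~\ref{cor:static}.

If a quadratic form $\mathfrak{p}$ on $\R^{dN}$ has eigenvalues $s_{k}\in[-1/4,1/4]$ and $v$ is standard Gaussian, then
\begin{equation}
\E e^{\mathfrak{p}(v)-\tr\mathfrak{p}}=\prod_{k}\frac{e^{-s_{k}}}{\sqrt{1-2s_{k}}}\le\exp\Bigl(2\sum_{k}s_{k}^{2}\Bigr).\label{eq:gauss}
\end{equation}
The same upper bound holds for the uniform law on $|v|^{2}=dN$. Indeed, a Gaussian vector is $\vartheta\hat{v}$, with $\hat{v}$ uniform on this sphere, $\vartheta$ independent of $\hat{v}$ and $\E\vartheta^{2}=1$, and we can apply Jensen's inequality in $\vartheta^{2}$.

Each row of the matrix of $\qf$ has boundedly many nonzero entries. Its operator norm is thus at most $C/\delta$, and the sum of the squares of its entries is at most $C(N+n_{2}\delta^{-2})$. Also $m_{i}\le2/\delta$ and $\sum_{i}m_{i}\le2n_{2}+\delta^{-1}(3n_{3}+CL^{d-1})$. If $\delta_{0}$ is small, \eqref{eq:gauss} applies to $\pm3\delta^{2}\qf$ and to $3C_{0}\delta^{2}\sum_{i}m_{i}|v_{i}|^{2}$. Conditionally on the positions, the two remaining moments are hence at most
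\[
2\exp\bigl(C\delta^{4}L^{d}+C\delta L^{d-1}+\Gamma\bigr),\qquad\Gamma:=C(\delta^{2}n_{2}+\delta n_{3}).
\]
The first two terms in the exponent are $O(\delta^{3}L^{d})$, since $\delta^{2}\ge1/L$.

Adding up to three particles to a configuration, subject to the hard core, increases $\Gamma$ by at most $C$. Thus \eqref{eq:GNZ} gives
\[
\E_{\mu}[n_{k}e^{t\Gamma}]\le C\delta^{k-1}L^{d}\,\E_{\mu}e^{t\Gamma}\qquad(k=2,3,\ 0\le t\le1).
\]
It follows that $\frac{\dd}{\dd t}\log\E_{\mu}e^{t\Gamma}\le C\delta^{3}L^{d}$. We conclude by integrating in $t$ and using \eqref{eq:transfer}.
\end{proof}

\subsection{The virial equation and Pascal's law}

We can now prove the main result.

\begin{thm}[Virial equation]\label{thm:virial}
Let $d\ge2$, let $\Omega$ be a box, $U_{0}$ a singular potential, $M\ge1$ and $0<\rho_{-}<\rho_{+}<\rcp$. There exist $\kappa_{0}$, $c$, $C>0$ with the following property. Consider a smooth model with the canonical law, or the hard model with the canonical or the Liouville law, and assume that $\rho=N/|\Lambda|\in[\rho_{-},\rho_{+}]$ and $\kappa=L^{-1/2}+w\le\kappa_{0}$. Let $\tau\ge1$ and $\|A\|_{1}\le1$.
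\begin{enumerate}
\item \label{enu:L1}We have
\[
\E\Bigl|\St_{\tau}(A)-p(\rho)\int_{\Omega}\tr A\Bigr|\le C\kappa^{1/3}.
\]
\item \label{enu:tail}If $B$ is nondecreasing and $A$ is positive semidefinite, then for $C\kappa^{1/3}\le\eta\le1$
\[
\PP\Bigl(\St_{\tau}(A)<p(\rho)\int_{\Omega}\tr A-\eta\Bigr)\le e^{-c\eta^{3}L^{d}}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\kappa^{1/3}\le\delta\le\delta_{0}$. Integrating \eqref{eq:path} over $[0,\tau]$, we get
\[
\St_{\tau}(A)-p(\rho)\int_{\Omega}\tr A=X+Y,\qquad Y:=\frac{1}{\tau L^{d}}\int_{0}^{\tau}\sum_{i<j}a_{ij}(1-\theta_{ij})\gamma_{ij}\,\dd J_{ij},
\]
where, since $\tau\ge1$,
\[
L^{d}|X|\le\frac{1}{\tau}\int_{0}^{\tau}\Upsilon\circ\Phi_{t}\,\dd t+\Upsilon+\Upsilon\circ\Phi_{\tau}.
\]
By Jensen's inequality, the invariance of $\PP$ and Lem.~\ref{lem:moments},
\begin{equation}
\E\exp\bigl(\delta^{2}L^{d}|X|/3\bigr)\le\E e^{\delta^{2}\Upsilon}\le\exp(C_{3}\delta^{3}L^{d}).\label{eq:X}
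\end{equation}
In particular, $\E|X|\le3C_{3}\delta$. Moreover,
\[
1-\theta_{ij}\le\one_{q_{i}\notin\Lambda^{(3)}}+\one_{q_{j}\notin\Lambda^{(3)}}+\sum_{k\ne i,j}(\gamma_{ik}+\gamma_{jk}),
\]
so Lem.~\ref{lem:impulse} gives $\E|Y|\le C(1/L+\delta)$. The choice $\delta=\kappa^{1/3}$ proves \ref{enu:L1}.

Under the assumptions of \ref{enu:tail}, both $a_{ij}$ and $\dd J_{ij}$ are nonnegative. Hence $Y\ge0$, and the event in question implies $|X|>\eta$. We can assume $6C_{3}\delta_{0}\ge1$, so that $\delta:=\eta/(6C_{3})$ is allowed when $6C_{3}\kappa^{1/3}\le\eta\le1$. Markov's inequality and \eqref{eq:X} then give $\PP(|X|>\eta)\le\exp(-C_{3}\delta^{3}L^{d})$.
\end{proof}

\begin{rem}
By Lem.~\ref{lem:impulse} and Birkhoff's theorem, $\St_{\tau}(A)$ converges almost surely as $\tau\to\infty$. By Fatou's lemma, both assertions of Thm.~\ref{thm:virial} hold for the limit. In this sense, most ergodic components have almost the same stress, however many components there are.
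\end{rem}

\begin{thm}[Pascal's law]\label{thm:wall}
In the assumptions of Thm.~\ref{thm:virial}, let $\alpha:=1/3$ if $d\ge3$ and $\alpha:=1/15$ if $d=2$. Then, for all $\tau\ge1$ and all vector fields $\zeta$ of class $\mathcal{C}^{2}$,
\[
\E\Bigl|\Fo_{\tau}(\zeta)-p(\rho)\int_{\partial\Omega}\zeta\cdot\mathbf{n}\Bigr|\le C\|\zeta\|_{2}\,\kappa^{\alpha}.
\]
\end{thm}

\begin{proof}
Let $\mathcal{D}:=L\sum_{i}\zeta(q_{i}/L)\cdot v_{i}$, and let $A$ be the symmetric part of $\nabla\zeta$. By \eqref{eq:motion},
\begin{equation}
\dd\mathcal{D}=\sum_{i}v_{i}\cdot A_{i}v_{i}\,\dd t+L\sum_{i<j}\bigl(\zeta(q_{i}/L)-\zeta(q_{j}/L)\bigr)\cdot e_{ij}\,\dd J_{ij}-L\sum_{i}\zeta(q_{i}/L)\cdot\dd K_{i}.\label{eq:balance}
\end{equation}
For $r_{ij}\le2R$, the coefficient of $\dd J_{ij}$ is $a_{ij}+O(\|\zeta\|_{2}/L)$. By Lem.~\ref{lem:impulse},
\[
\E\int_{0}^{\tau}\sum_{i<j}|\dd J_{ij}|\le C\tau L^{d},\qquad\E\mathcal{D}^{2}=L^{2}\,\E\sum_{i}|\zeta(q_{i}/L)|^{2}\le CL^{d+2}\int_{\Omega}|\zeta|^{2}.
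\]
Integrate \eqref{eq:balance} over $[0,\tau]$ and divide by $\tau L^{d}$. Thm.~\ref{thm:virial} and the divergence theorem yield
\begin{equation}
\E\Bigl|\Fo_{\tau}(\zeta)-p(\rho)\int_{\partial\Omega}\zeta\cdot\mathbf{n}\Bigr|\le C\|\zeta\|_{2}\,\kappa^{1/3}+\frac{CL^{1-d/2}}{\tau}\Bigl(\int_{\Omega}|\zeta|^{2}\Bigr)^{1/2}.\label{eq:wall}
\end{equation}
For $d\ge3$ this is the claim.

For $d=2$, let $\eta:=\kappa^{2/15}\ge1/L$. Multiply $\zeta$ by a cutoff equal to $1$ within distance $\eta$ of $\partial\Omega$, vanishing beyond distance $3\eta$, and of $\mathcal{C}^{2}$ norm at most $C\eta^{-2}$. The left hand side of \eqref{eq:wall} is unchanged, and the right hand side becomes at most $C\|\zeta\|_{2}(\eta^{-2}\kappa^{1/3}+\eta^{1/2})\le C\|\zeta\|_{2}\kappa^{1/15}$.
\end{proof}

A single set of initial data serves for all smooth test fields and all integer times.

\begin{cor}\label{cor:all}
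In the assumptions of Thm.~\ref{thm:virial}, there exists a set $\mathcal{G}$ with $\PP(\mathcal{G})\ge1-C\kappa^{\alpha/2}$ such that, for all initial data in $\mathcal{G}$, all integers $\tau\ge1$ and all $A$, $\zeta$ of class $\mathcal{C}^{d+3}$,
\[
\Bigl|\St_{\tau}(A)-p(\rho)\int_{\Omega}\tr A\Bigr|+\Bigl|\Fo_{\tau}(\zeta)-p(\rho)\int_{\partial\Omega}\zeta\cdot\mathbf{n}\Bigr|\le C\kappa^{\alpha/2}\bigl(\|A\|_{d+3}+\|\zeta\|_{d+3}\bigr).
\]
\end{cor}

\begin{proof}
Denote the left hand side by $\Delta_{\tau}(A,\zeta)$. For each trajectory it is a seminorm, continuous for uniform convergence on the convex hull of $\overline{\Omega}$. Multiply $(A,\zeta)$ by a fixed cutoff equal to $1$ on this hull, and expand it in a Fourier series on a fixed larger cube. The coefficients of frequency $j\in\Z^{d}$ are at most $C(1+|j|)^{-d-3}(\|A\|_{d+3}+\|\zeta\|_{d+3})$.

Let $h_{j}$ be the sum of $\Delta_{1}$ over the basic real modes of frequency $j$, and let $h:=\sum_{j}(1+|j|)^{-d-3}h_{j}$. The two theorems give $\E h_{j}\le C(1+|j|)^{2}\kappa^{\alpha}$, and hence $\E h\le C\kappa^{\alpha}$. For integer $\tau$,
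\[
\Delta_{\tau}(A,\zeta)\le C\bigl(\|A\|_{d+3}+\|\zeta\|_{d+3}\bigr)\frac{1}{\tau}\sum_{k=0}^{\tau-1}h\circ\Phi_{k}.
\]
By the maximal ergodic inequality, the supremum of these averages over $\tau$ exceeds $\kappa^{\alpha/2}$ with probability at most $\kappa^{-\alpha/2}\,\E h$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\subsection{Hard spheres in a box}

In the hard model, let $\rho_{1}$ and $\rho_{2}$ be the one and two point correlation functions. They extend by continuity to $\partial\Lambda$ and to pairs at distance $1$, respectively, and we set $\rho_{2}=0$ outside $\Lambda\times\Lambda$. The mean \emph{contact value} is
\[
g_{N}:=\frac{1}{\rho^{2}|\Lambda||S^{d-1}|}\int_{\Lambda}\int_{S^{d-1}}\rho_{2}(x,x+e)\,\dd e\,\dd x.
\]
Together with Thm.~\ref{thm:wall}, the first estimate below is the precise form of \eqref{eq:intro}. The other two are the classical contact formulas for the pressure.

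\begin{cor}
Consider hard spheres with the Liouville law in a box of $\R^{d}$, $d\ge2$, with $\rho\in[\rho_{-},\rho_{+}]$ and $L$ sufficiently large. For all $\tau\ge1$ and all $\zeta$ of class $\mathcal{C}^{2}$,
\begin{align*}
\E\Bigl|p(\rho)-\rho-\frac{1}{d\,\tau|\Lambda|}\sum_{\substack{\text{\rm pair collisions}\\ \text{\rm in }[0,\tau]}}|\Delta v|\Bigr|&\le CL^{-1/6},\\
\Bigl|p(\rho)-\rho-\frac{|S^{d-1}|}{2d}\,\rho^{2}g_{N}\Bigr|&\le CL^{-1/6},\\
\Bigl|\int_{\partial\Omega}\bigl(\rho_{1}(Lx)-p(\rho)\bigr)\,\zeta\cdot\mathbf{n}\Bigr|&\le C\|\zeta\|_{2}\,L^{-\alpha/2}.
\end{align*}
\end{cor}

\begin{proof}
The first estimate is Thm.~\ref{thm:virial}.\ref{enu:L1} with $A=\Id$, because $|v|^{2}=dN$. The second follows from it and \eqref{eq:flux}. By the flux formula and $\E[2(v_{1}\cdot\mathbf{n})_{+}^{2}]=1$, we have $\E\Fo_{\tau}(\zeta)=\int_{\partial\Omega}\rho_{1}(Lx)\,\zeta\cdot\mathbf{n}$. The third estimate thus follows from Thm.~\ref{thm:wall}.
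\end{proof}

\subsection{Generalized Lagrangians with an infinite number of particles}\label{subsec:GSF}

\begin{defn}
A \emph{generalized model} of $U_{0}$ is a net of smooth models, with the same $\Omega$ and $M$ and with densities $\rho_{\eps}\in[\rho_{-},\rho_{+}]$, such that:
\begin{enumerate}
\item $L=[L_{\eps}]\in\Rtil$ is infinite and $w=[w_{\eps}]\approx0$.
\item \label{enu:tame}For every moderate net $(E_{\eps})$, each derivative of $U_{\eps}$ on $\{U_{\eps}\le E_{\eps}\}$, and each derivative of $W_{\eps}$ on $\{W_{\eps}\le E_{\eps}\}$, is bounded by a moderate net.
\end{enumerate}
\end{defn}

Condition \ref{enu:tame}, applied with $E_{\eps}+1$, shows that $U$ and $W$ are GSF on the generalized points where their values are moderate. Thus \eqref{eq:Lagr} is a singular Lagrangian of the kind considered in \cite{FGBL}, with an infinite number $N=[N_{\eps}]$ of particles. We solve its Euler--Lagrange equations \eqref{eq:motion} on representatives.

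\begin{example}
Let $H=[H_{\eps}(-)]$ be the embedded Heaviside function of \cite[Sec.~2.3]{FGBL}. It differs from the step only on $[-w_{\eps},w_{\eps}]$, where $w$ is an invertible infinitesimal. It is not monotone, but $\int|H_{\eps}'|\le2$ for $\eps$ small. Let $\Theta$ be smooth and nonincreasing on $(0,\infty)$, with $\Theta(s)=1/s$ near $0$ and $\Theta=0$ on $[1,\infty)$. For $\Omega=(0,1)^{d}$, $R>1$ and $h\in\R$, set
\[
U(r):=\Theta\Bigl(\frac{r-1+w}{w}\Bigr)-h\,H(R-r),\qquad W(x):=\sum_{k=1}^{d}\bigl(\Theta(x_{k})+\Theta(L-x_{k})\bigr).
\]
The Boltzmann factor is a product of two bounded functions of uniformly bounded variation. We obtain a generalized model of the square well fluid, and of hard spheres if $h=0$.
\end{example}

\begin{thm}\label{thm:GSF}
In every generalized model there exist sets $\mathcal{G}_{\eps}$, whose canonical probability tends to $1$, such that for every net of initial data in $\mathcal{G}_{\eps}$:
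\begin{enumerate}
\item The trajectory of each particle is a GSF from $\Rtil$ to $\Rtil^{d}$.
\item For every net $(\tau_{\eps})$ of positive integers and all $A$, $\zeta$ of class $\mathcal{C}^{d+3}$,
\[
[\St_{\tau_{\eps}}(A)]\approx[p(\rho_{\eps})]\int_{\Omega}\tr A,\qquad[\Fo_{\tau_{\eps}}(\zeta)]\approx[p(\rho_{\eps})]\int_{\partial\Omega}\zeta\cdot\mathbf{n}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal{H}$ be the energy of a smooth model. The potential energy is at least $-CN$, so $\int e^{-\mathcal{H}/2}\le(C|\Lambda|)^{N}$. By Lem.~\ref{lem:canonical}, $\int e^{-\mathcal{H}}\ge N!\,e^{-CL^{d}}$. Therefore $\PP(\mathcal{H}>L^{d+1})\le\exp(CL^{d}-L^{d+1}/2)$.

For $\eps$ small, let $\mathcal{G}_{\eps}$ be the set of Cor.~\ref{cor:all} intersected with $\{\mathcal{H}\le L_{\eps}^{d+1}\}$. Since $\kappa_{\eps}\to0$, its probability tends to $1$ and (ii) holds. Along a trajectory starting in $\mathcal{G}_{\eps}$, each of $|q_{i}|$, $|v_{i}|^{2}$, $U_{\eps}(r_{ij})$ and $W_{\eps}(q_{i})$ stays below $CL_{\eps}^{d+1}$. Differentiating \eqref{eq:motion} repeatedly and using condition \ref{enu:tame} of the definition, we find moderate bounds for all time derivatives of $q_{i}$, uniformly in $t$ and $i$. This proves (i).
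\end{proof}

The right hand sides in (ii) involve neither the wall potential nor the profile of $U$ near $\cR$. Some bound on the Boltzmann factor has to be imposed for such a statement. For example, a well of width $w$ and depth $\log(1/w)$ next to the core changes the second virial coefficient by a non-infinitesimal amount, as in the adhesive spheres of \cite{Bax68}.

\subsection{Exceptional initial data}

We close with two examples for hard spheres. The first shows that Thm.~\ref{thm:virial}.\ref{enu:tail} has no counterpart for an excess of the virial. The mechanism is the implosion of a small dense cluster, which we follow through its moment of inertia, as in \cite{Ill89}.

\begin{thm}
Consider hard spheres with the Liouville law in a box of $\R^{d}$, $d\ge2$, and let $L\to\infty$ with $N/|\Lambda|\to\rho\in(0,\rcp)$. Then, for every $K>0$,
\[
\lim\frac{1}{N}\log\PP\bigl(\St_{1}(\Id)\ge K\bigr)=0.
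\]
\end{thm}

\begin{proof}
After a translation, $\Omega$ contains the closed ball of centre $0$ and small radius $\eta$. Let $\Omega'$ be the box obtained by removing this ball, and let $Z'_{k}$ be the partition functions of $L\Omega'$. Set $n:=\lfloor N/\log^{2}N\rfloor$, $h:=N^{-3}$ and $t_{0}:=(dN)^{-1/2}$.

Let $x_{1},\dots,x_{n}$ minimize $I:=\frac{1}{2}\sum_{i\le n}|x_{i}|^{2}$ among points at mutual distances at least $1$, and let $I_{*}$ be the minimum. Volume counting gives $I_{*}\ge cn^{1+2/d}$. Also $|x_{i}|\le Cn^{1/d}=o(L)$, since otherwise $x_{i}$ could be moved to a free place nearer to the origin.

Place one particle in each ball of radius $h$ centred at $(1+3h)x_{i}$, and the other $N-n$ particles in $L\Omega'$. Summing over the labelings, these positions have probability at least $(ch^{d})^{n}Z'_{N-n}/Z_{N}$. Number the particles of the cluster $1,\dots,n$, and let $I(t)$ be the value of $I$ at their positions. For large $N$ we have $I(0)\le I_{*}+t_{0}$. We further require
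\[
\dot{I}(0)=\sum_{i\le n}q_{i}\cdot v_{i}\le-\sqrt{2nI(0)}\le-cn^{1+1/d}.
\]
This asks that one component of $v$ be at most $-\sqrt{n}$. That component has density proportional to $(1-s^{2}/(dN))^{(dN-3)/2}$, so the conditional probability is at least $e^{-Cn}$.

During $[0,t_{0}]$ no particle moves by more than $1$. Hence the cluster meets neither the walls nor the other particles, and $\dd\dot{I}=\sum_{i\le n}|v_{i}|^{2}\,\dd t+\sum_{i<j\le n}\dd J_{ij}$. Since $I(t_{0})\ge I_{*}\ge I(0)-t_{0}$, we have $\dot{I}\ge-1$ at some time in $[0,t_{0}]$. It follows that
\[
L^{d}\,\St_{1}(\Id)\ge-1-\dot{I}(0)\ge cn^{1+1/d}-1,
\]
which exceeds $KL^{d}$ for large $N$. As $n\log N=o(N)$, Lem.~\ref{lem:canonical} gives
\[
\liminf L^{-d}\log\PP\bigl(\St_{1}(\Id)\ge K\bigr)\ge|\Omega'|\,\varphi\bigl(\rho|\Omega|/|\Omega'|\bigr)-|\Omega|\,\varphi(\rho).
\]
The right hand side tends to $0$ with $\eta$.
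\end{proof}

The second example shows that the exceptional set cannot be reduced to a null set, even if the averaging time is infinite. It uses a trapped region around a jammed packing, of the kind studied in \cite{SaWo62}.

\begin{thm}
Consider hard spheres in $\Omega=(0,1)^{d}$, $d\ge2$, with $N=k^{d}$ and $L=k-1+k^{-2}$, where $k>18d$ is an integer. There exists an invariant set of positive Liouville measure on which
\[
\liminf_{\tau\to\infty}\St_{\tau}(\Id)\ge k^{2}/9.
\]
As $k\to\infty$, the density $\rho$ tends to $1<\rcp$, and hence $p(\rho)$ stays bounded.
\end{thm}

\begin{proof}
Let $x_{1},\dots,x_{N}$ be the points of $\{0,\dots,k-1\}^{d}$. For a configuration $q$, set $y_{i}:=q_{i}-x_{i}$ and $m:=\max_{i}|y_{i}|$. If $x_{j}-x_{i}$ is a coordinate unit vector $e$, then $r_{ij}\ge1$ implies $(y_{j}-y_{i})\cdot e\ge-2m^{2}$. In each row parallel to $e$, the first particle has $y_{i}\cdot e\ge0$ and the last has $y_{i}\cdot e\le k^{-2}$. Summing along the rows, we obtain
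\[
m\le\sqrt{d}\,(k^{-2}+2km^{2}).
\]
For $k>18d$ this excludes the value $m_{0}:=3\sqrt{d}\,k^{-2}$. The set $\{m<m_{0}\}$ is therefore invariant. It has positive measure, because it contains a neighborhood of a slightly dilated and translated copy of the lattice.

For a trajectory in this set, let $\mathcal{J}$ and $\mathcal{K}$ be the total masses of $\sum_{i<j}\dd J_{ij}$ and $\sum_{i}|\dd K_{i}|$ on $[0,\tau]$. Let $o$ be the centre of $\Lambda$. The functions $\sum_{i}(q_{i}-o)\cdot v_{i}$ and $\sum_{i}y_{i}\cdot v_{i}$ are bounded in time. By \eqref{eq:motion}, up to terms that stay bounded as $\tau\to\infty$,
\[
dN\tau+\mathcal{J}=\tfrac{L}{2}\,\mathcal{K},\qquad dN\tau\le m_{0}(2\mathcal{J}+\mathcal{K})\le3m_{0}(dN\tau+\mathcal{J}).
\]
Since $dN\tau+\mathcal{J}=\tau L^{d}\,\St_{\tau}(\Id)$ and $N\ge L^{d}$, the lower bound follows. Finally, the product of the hexagonal lattice with $\Z^{d-2}$ shows that $\rcp\ge2/\sqrt{3}$.
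\end{proof}

\section{Conclusions}

For hard spheres in a box of $\R^{d}$, $d\ge2$, at any positive density below close packing, the thermodynamic pressure, the virial and the force on the walls agree for most initial data when $N$ is large. No ergodic hypothesis is needed, and an averaging time of order one is already sufficient. For canonical data, the estimates are uniform over the regularizations of Def.~\ref{def:model}. They therefore pass to generalized Lagrangians, whose mechanical equation of state is determined, up to an infinitesimal, by the singular potential alone.

The results concern initial data in equilibrium, and say nothing about the approach to equilibrium. The potentials have a hard core and finite range, and a fixed energy surface is treated only for hard spheres. We do not claim that the exponents in the error terms are optimal.

\end{document}
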